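\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{On the Undecidability of \L ukasiewicz \alc\ with GCIs:\\
A Short Proof by Counter Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerami and Straccia showed that, for the Description Logic \alc\ with General
Concept Inclusions (GCIs) under $[0,1]$-valued \L ukasiewicz Logic, it is
undecidable whether a knowledge base has a witnessed model. Their proof and its
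later generalisations encode the Post Correspondence Problem. We give a shorter
proof, in which a two-counter machine is described by two axiom schemes and one
assertion. The knowledge base has a single role name and no truth degree other
than~$1$ in its axioms. A brief limit argument shows that the same reduction
works for models that need not be witnessed.
\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{Handbook} are languages for writing
ontologies, and one of their attractions is that reasoning in them is usually
decidable. \emph{Fuzzy} DLs (FDLs) let an object belong to a concept to a
degree; see~\cite{Survey} for an overview. With infinitely many degrees and
General Concept Inclusions (GCIs), decidability is easily lost.

For the basic logic \alc, this emerged in three steps:
\emph{(i)} Bobillo, Bou and Straccia~\cite{BBS} refuted the finite model
property under the \L ukasiewicz and Product $t$-norms;
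\emph{(ii)} Baader and Pe\~naloza~\cite{BaPe} obtained undecidability for a
variant of the logic under the Product $t$-norm; and
\emph{(iii)} Cerami and Straccia~\cite{CS} proved that satisfiability of
knowledge bases in witnessed models is undecidable under the \L ukasiewicz
$t$-norm. The last result has since been extended to other $t$-norms, to weaker
languages and to axioms without degrees~\cite{BoPeKR,BDP,BCP}, and to
non-witnessed models~\cite{BoPeDL}. Vidal~\cite{Vidal} proved the related
undecidability of global consequence in \L ukasiewicz modal logic.

All the proofs of \emph{(iii)} that we know start from the Post Correspondence
Problem. They write words as numbers, implement concatenation arithmetically,
and show that each model contains an image of the tree of candidate solutions.
They must then express that two numbers \emph{differ} at every non-root node of
this tree. The connectives are continuous and the numbers may be arbitrarily
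close, so this needs a further device. In~\cite{CS} it is an auxiliary concept
that shrinks along the tree, together with an estimate showing that it stays
below the difference.

In this paper we reprove \emph{(iii)} without any of these steps
(Theorem~\ref{thm:main}). We start from two-counter machines and store a counter
value $n$ as the degree $2^{-n}$. Each counter operation is then an
\emph{equation} between the present degree and the next one. In particular, the
condition $n\neq 0$ for a decrement needs no test: decrementing doubles the
degree, and the degree $1$ has no double in $[0,1]$. The only result used without
proof is Minsky's theorem on the halting problem. The reduction has one role
name and only axioms of degree~$1$, and it is also correct for arbitrary models
(Theorem~\ref{thm:general}). We do not treat the weaker languages or the other
$t$-norms of~\cite{BoPeKR,BDP,BCP}.

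The ingredients have precedents. Storing a counter as $2^{-n}$ is standard for
hybrid systems~\cite{Alur}, and it is well known that halves are described by
equations in \L ukasiewicz Logic (see, e.g.,~\cite{Gerla}). Passing a degree to a
successor by bounding $\exists R.X$ and $\forall R.X$ is a technique
of~\cite{BBS,BaPe,CS}. The closest constructions are the counterexample
of~\cite{BBS}, which can be read as a counter that is only ever incremented, and
the reduction of~\cite{Vidal}, which works along a single relation with a
disjunction over the possible moves, although it still encodes pairs of words.
What we add is the observation that these tools suffice to run a counter machine
directly.

Section~\ref{sec:logic} fixes the logic, and Section~\ref{sec:undec} contains the
proof.

\section{The FDL \L-\alc}\label{sec:logic}

\paragraph{Syntax.} We work with the language of~\cite{CS}. With $A$ ranging over
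concept names and $R$ over role names, \emph{concepts} are given by
\[
C,D\ ::=\ \top \mid \bot \mid A \mid C\sqcap D \mid C\sqcup D \mid \neg C
\mid \exists R.C \mid \forall R.C\ .
\]
A \emph{knowledge base} (KB) consists of a finite set of GCIs
$\tuple{C\sqsubseteq D,\alpha}$ and a finite set of \emph{assertions}
$\tuple{a{:}C,\alpha}$ and $\tuple{(a,b){:}R,\alpha}$. Here $a,b$ are individual
names and $\alpha\in(0,1]$ is rational. We shall only need $\alpha=1$, in which
case we write $C\sqsubseteq D$ and $a{:}C$. We also abbreviate:
\begin{itemize}
\item $C\to D:=\neg C\sqcup D$ and
      $C\leftrightarrow D:=(C\to D)\sqcap(D\to C)$;
\item $\max\{C,D\}:=(C\to D)\to D$, iterated for larger finite sets, with
      $\max\{C\}:=C$ and $\max\emptyset:=\bot$.
\end{itemize}

\paragraph{Semantics.} For $c,d\in[0,1]$ put $c\otimes d=\max\{0,c+d-1\}$ and
$c\Rightarrow d=\min\{1,1-c+d\}$. An \emph{interpretation} $\I$ has a nonempty
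domain $\Delta^\I$, and provides functions $A^\I\colon\Delta^\I\to[0,1]$ and
$R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$ and pairwise distinct elements
$a^\I\in\Delta^\I$. The concepts $\top$ and $\bot$ have the constant values $1$
and $0$, and
\begin{align*}
(\neg C)^\I(x) &= 1-C^\I(x),\\
(C\sqcap D)^\I(x) &= C^\I(x)\otimes D^\I(x),\\
(C\sqcup D)^\I(x) &= \min\{1,\,C^\I(x)+D^\I(x)\},\\
(\exists R.C)^\I(x) &= \textstyle\sup_{y\in\Delta^\I}
   \bigl(R^\I(x,y)\otimes C^\I(y)\bigr),\\
(\forall R.C)^\I(x) &= \textstyle\inf_{y\in\Delta^\I}
   \bigl(R^\I(x,y)\Rightarrow C^\I(y)\bigr).
\end{align*}
The interpretation is \emph{witnessed}~\cite{Hajek} if all these suprema and
infima are attained.

The three kinds of axioms hold in $\I$ when, respectively,
$\inf_x\bigl(C^\I(x)\Rightarrow D^\I(x)\bigr)$, $C^\I(a^\I)$ and
$R^\I(a^\I,b^\I)$ are at least $\alpha$. Thus $C\sqsubseteq D$ says that
$C^\I(x)\le D^\I(x)$ for all $x$. A \emph{model} of a KB is an interpretation in
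which all its axioms hold.

We use three immediate consequences of the definitions. If $C$ and $D$ have
values $c$ and $d$ at some element, then at that element
\begin{itemize}
\item $C\sqcap D$ has value at most $\min\{c,d\}$, and has value $1$ iff $c=d=1$;
\item $C\leftrightarrow D$ has value $1-|c-d|$, which is $1$ iff $c=d$;
\item $\max\{C,D\}$ has value $\max\{c,d\}$.
\end{itemize}

\section{Undecidability of \L-\alc\ with GCIs}\label{sec:undec}

We first describe the problem to be reduced. The four \emph{counter operations}
are the following binary relations on $\N=\{0,1,2,\dots\}$:
\begin{align*}
\inc&=\{(n,n+1)\mid n\in\N\}, & \keep&=\{(n,n)\mid n\in\N\},\\
\dec&=\{(n+1,n)\mid n\in\N\}, & \zero&=\{(0,0)\}.
\end{align*}

\begin{definition}[Two-counter machine]
A \emph{two-counter machine} $M$ has a finite set of \emph{states}, an
\emph{initial state} $s$, and a set of \emph{transitions} $(p,o_1,o_2,q)$, where
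$p,q$ are states and $o_1,o_2$ are counter operations. Such a transition
\emph{leaves} $p$. A \emph{configuration} is a triple $(p,n_1,n_2)$ with $p$ a
state and $n_1,n_2\in\N$. We write
\[
(p,n_1,n_2)\vdash(q,n_1',n_2')
\]
if there is a transition $(p,o_1,o_2,q)$ with $(n_i,n_i')\in o_i$ for $i=1,2$. An
\emph{infinite run} is an infinite sequence
$\gamma_0\vdash\gamma_1\vdash\cdots$ with $\gamma_0=(s,0,0)$.
\end{definition}

\begin{fact}[Minsky {\cite[Chapter~14]{Minsky}}]\label{fact:minsky}
It is undecidable, and in fact $\Pi^0_1$-complete, whether a given two-counter
machine has an infinite run.
\end{fact}

\noindent This is the non-halting problem for two-counter programs started on
empty counters, in relational notation. An instruction ``add $1$'' is one
transition, with $\inc$. An instruction ``jump if zero, otherwise subtract $1$''
is two transitions, with $\zero$ and $\dec$. The other counter gets $\keep$, and
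no transition leaves a halting state.

\paragraph{Counter operations as concepts.} To each operation $o$ and concepts
$C,D$ we associate a concept $o(C,D)$:
\begin{align*}
\inc(C,D)&:=D\leftrightarrow(C\sqcap\neg D), & \keep(C,D)&:=C\leftrightarrow D,\\
\dec(C,D)&:=\inc(D,C), & \zero(C,D)&:=C\sqcap D.
\end{align*}
Let $f_o(c,d)$ be the value of $o(C,D)$ at an element where $C$ and $D$ have
values $c$ and $d$.

\begin{lemma}\label{lem:ops}
Let $o$ be a counter operation, $n\in\N$ and $d\in[0,1]$. Then $f_o(2^{-n},d)=1$
iff $d=2^{-n'}$ for some $n'\in\N$ with $(n,n')\in o$.
\end{lemma}

\begin{proof}
For $\keep$ and $\zero$ this is immediate. Next, $f_{\inc}(c,d)=1$ iff
$d=\max\{0,c-d\}$. This equation reads $d=c-d$ when $d>0$, and $c=0$ when $d=0$,
so it is equivalent to $c=2d$. Hence $f_{\inc}(2^{-n},d)=1$ iff $d=2^{-(n+1)}$,
and $f_{\dec}(2^{-n},d)=1$ iff $d=2^{-(n-1)}$. The last equation forces $n\ge1$,
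because $d\le 1$.
\end{proof}

\paragraph{Undecidability of witnessed KB satisfiability.} Fix a machine $M$. We
use a role name $R$, concept names $X_1,X_2$ for the counters, and a concept name
$Q_p$ for each state $p$. For a transition $t=(p,o_1,o_2,q)$ let
\[
C_t:=o_1(X_1,\forall R.X_1)\ \sqcap\ o_2(X_2,\forall R.X_2)\ \sqcap\
\exists R.Q_q\ .
\]
The knowledge base $\K_M$ consists of
\begin{align}
&\exists R.X_i\sqsubseteq\forall R.X_i
   &&\text{for } i=1,2,\label{ax:copy}\\
&Q_p\sqsubseteq\max\{C_t\mid t\text{ leaves }p\}
   &&\text{for each state } p,\label{ax:step}\\
&a:Q_s\sqcap X_1\sqcap X_2\ .\label{ax:init}
\end{align}
An element $x$ of an interpretation $\I$ \emph{encodes} the configuration
$(p,n_1,n_2)$ if
\[
Q_p^\I(x)=1,\qquad X_1^\I(x)=2^{-n_1},\qquad X_2^\I(x)=2^{-n_2}.
\]
Thus \eqref{ax:init} says exactly that $a^\I$ encodes $(s,0,0)$. The idea is that
\eqref{ax:step} selects a transition and makes $\forall R.X_i$ hold the new
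content of counter $i$, while \eqref{ax:copy} hands this content to a successor.

\begin{lemma}\label{lem:step}
Let $\I$ be a witnessed model of $\K_M$. If some element encodes a configuration
$\gamma$, then some element encodes a configuration $\gamma'$ with
$\gamma\vdash\gamma'$.
\end{lemma}

\begin{proof}
Let $x$ encode $\gamma=(p,n_1,n_2)$. By \eqref{ax:step} there is a transition
$t=(p,o_1,o_2,q)$ with $C_t^\I(x)=1$, so the three conjuncts of $C_t$ have value
$1$ at $x$. Applied to the first two, Lemma~\ref{lem:ops} gives $n_1',n_2'$ with
$(n_i,n_i')\in o_i$ and $(\forall R.X_i)^\I(x)=2^{-n_i'}$. A witness $y$ for the
third has $R^\I(x,y)=Q_q^\I(y)=1$. From $R^\I(x,y)=1$ and \eqref{ax:copy} we get
\[
X_i^\I(y)\ \le\ (\exists R.X_i)^\I(x)\ \le\ (\forall R.X_i)^\I(x)\ \le\
X_i^\I(y)\ .
\]
Hence $X_i^\I(y)=2^{-n_i'}$. So $y$ encodes $\gamma'=(q,n_1',n_2')$, and
$\gamma\vdash\gamma'$.
\end{proof}

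\begin{theorem}\label{thm:main}
A two-counter machine $M$ has an infinite run iff $\K_M$ has a witnessed model.
Consequently, satisfiability of \L-\alc\ knowledge bases in witnessed models is
$\Pi^0_1$-hard, and so undecidable, even with one role name, one assertion and
all axioms of degree~$1$.
\end{theorem}

\begin{proof}
In a witnessed model $\I$ of $\K_M$, the element $a^\I$ encodes $(s,0,0)$.
Repeated use of Lemma~\ref{lem:step} yields an infinite run.

Conversely, let $(p_k,n_{1,k},n_{2,k})_{k\in\N}$ be an infinite run. Define $\I$
by $\Delta^\I=\N$, $a^\I=0$ and
\[
R^\I(k,k+1)=1,\qquad Q_{p_k}^\I(k)=1,\qquad X_i^\I(k)=2^{-n_{i,k}},
\]
all other values of role and concept names being $0$. For every concept $C$ we
have
\[
(\exists R.C)^\I(k)=(\forall R.C)^\I(k)=C^\I(k+1),
\]
with witness $k+1$. So $\I$ is witnessed and satisfies \eqref{ax:copy}. It
satisfies \eqref{ax:init} because the run starts in $(s,0,0)$. At an element $k$,
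the left side of \eqref{ax:step} has value $0$ unless $p=p_k$. If $p=p_k$, the
transition $t$ that the run takes at step $k$ leaves $p$, and $C_t^\I(k)=1$ by the
last display and Lemma~\ref{lem:ops}. So \eqref{ax:step} holds as well.

Since $\K_M$ is computable from $M$, the second claim follows from
Fact~\ref{fact:minsky}.
\end{proof}

\paragraph{Undecidability without witnesses.} The proof of the result
of~\cite{CS} is now complete. Undecidability for arbitrary models is also
known~\cite{BoPeDL}. It follows from the same KB if, in Lemma~\ref{lem:step},
elements are replaced by sequences of elements.

\begin{theorem}\label{thm:general}
A two-counter machine $M$ has an infinite run iff $\K_M$ has a model. Hence
Theorem~\ref{thm:main} also holds for satisfiability in arbitrary $[0,1]$-valued
models.
\end{theorem}

\begin{proof}
An infinite run gives a model by Theorem~\ref{thm:main}. Conversely, let $\I$ be
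any model of $\K_M$. Say that a sequence $(x_k)_{k\ge1}$ of elements
\emph{approaches} $\gamma=(p,n_1,n_2)$ if $Q_p^\I(x_k)\to1$ and
$X_i^\I(x_k)\to2^{-n_i}$ for $i=1,2$. The constant sequence $a^\I$ approaches
$(s,0,0)$. It therefore suffices to show that, if $(x_k)$ approaches $\gamma$,
then some sequence approaches a configuration $\gamma'$ with
$\gamma\vdash\gamma'$.

There are finitely many transitions and $[0,1]$ is compact. So, by
\eqref{ax:step}, we may pass to a subsequence along which $C_t^\I(x_k)\to1$ for a
fixed transition $t=(p,o_1,o_2,q)$, and $(\forall R.X_i)^\I(x_k)$ tends to a
limit $d_i$ for $i=1,2$. The value of each conjunct of $C_t$ then tends to $1$.
As $f_{o_i}$ is continuous, $f_{o_i}(2^{-n_i},d_i)=1$, and Lemma~\ref{lem:ops}
gives $d_i=2^{-n_i'}$ with $(n_i,n_i')\in o_i$.

Choose $y_k$ such that
$R^\I(x_k,y_k)\otimes Q_q^\I(y_k)\ge(\exists R.Q_q)^\I(x_k)-1/k$. Then
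$Q_q^\I(y_k)\to1$ and $\varepsilon_k:=1-R^\I(x_k,y_k)\to0$. By \eqref{ax:copy},
\[
X_i^\I(y_k)-\varepsilon_k\ \le\ (\exists R.X_i)^\I(x_k)\ \le\
(\forall R.X_i)^\I(x_k)\ \le\ X_i^\I(y_k)+\varepsilon_k\ .
\]
Hence $X_i^\I(y_k)\to d_i$. So $(y_k)$ approaches $\gamma'=(q,n_1',n_2')$, and
$\gamma\vdash\gamma'$.
\end{proof}

\end{document}
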